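# The Cost of Unknown Smoothness in the Prediction of a Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging with an incorrect covariance function is asymptotically efficient along every sequence of sites that gives consistent prediction, provided the correct and incorrect Gaussian measures are equivalent. We show that this freedom in the choice of sites can be lost when the smoothness must be learned from the data. Consider a mean zero Gaussian Matérn field with smoothness $\nu$, predicted at one point by an arbitrary, possibly nonlinear, function of the observations. If there are measurement errors and sites may be repeated, there is a dense but very uneven sequence of sites along which no predictor is asymptotically efficient for two different values of $\nu$. For exact observations and two given Matérn covariance functions with $\nu_0<\nu_1$, a predictor that is efficient under both exists for every sequence accumulating at the point if and only if the dimension is one or $\nu_0\le1$. In the negative cases, the sites can be chosen so that the mean squared error cannot be kept within a prescribed factor $o(\log(1/v))$ of the kriging variance $v$. A factor $O(\log(1/v))$ is always attainable over a compact parameter set.

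*Key words and phrases.* Kriging, fixed-domain asymptotics, Matérn covariance, adaptation, lower bounds.

## 1. Introduction

Suppose that a Gaussian random field $z(\cdot)$ is to be predicted at a point $x$ of a bounded region $R\subset\mathbb R^d$, from observations at sites $x_1,x_2,\ldots$ that accumulate at $x$. The best predictor, the kriging predictor, depends on the covariance function. Stein (1988) called two covariance functions *compatible* if their Gaussian measures on $R$ are equivalent. He proved that using one in place of the other costs nothing asymptotically, as long as kriging is consistent. His theorem makes no further demand on the arrangement of the sites.

In discussing estimated covariance functions, Stein suggested that the task is to get close to the correct compatibility class. It is natural to ask whether his theorem, with its arbitrary sites, extends to this situation. The easiest case is that of two candidates. Gaussian measures are either equivalent or orthogonal [Ibragimov and Rozanov (1978)]. Equivalent candidates need not be distinguished, and orthogonal ones can be distinguished with probability tending to one. One would therefore expect some predictor to be asymptotically efficient under both.

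We show that this is false within the Matérn family, whose spectral densities are
$$
S_\theta(\omega)=\phi(\alpha^2+|\omega|^2)^{-\nu-d/2},\qquad \theta=(\phi,\alpha,\nu)\in(0,\infty)^3. \tag{1}
$$
We determine exactly which pairs of smoothness values allow such a failure, and we find the order of its worst cost.

Three observations in the plane illustrate the mechanism. Let $x=0$ and $1<\nu_0<\nu_1<2$, and consider the predictors
$$
A=2z(\delta,0)-z(2\delta,0),\qquad B=z(0,\eta).
$$
The error of $A$ has order $\delta^\nu$, while that of $B$ has order $\eta$ under both models. If $\eta$ is a little smaller than $\delta^{\nu_0}$, then $B$ is better under the rough model and $A$ is far better under the smooth one. The only substantial evidence about which holds is the single number $A-B$. Efficiency under the smooth model forces a predictor to stay with $A$ until $|A-B|$ is of order $\eta\{\log(1/\delta)\}^{1/2}$. Under the rough model this costs a factor $\log(1/\delta)$.

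For a fixed incorrect covariance function, Stein's theorem was made uniform over predictands in Stein (1990) and extended beyond compatibility in Stein (1993). The latter result covers Matérn models with a common $\nu$. Kirchner and Bolin (2022) gave necessary and sufficient conditions for uniform efficiency. For estimated covariance functions, Putter and Young (2001) studied plug-in prediction under a contiguity condition, and Kaufman and Shaby (2013) treated the Matérn model with known smoothness. Under conditions on the sites, the smoothness can be estimated consistently [Loh (2015)] and efficiently [Castruccio (2026)]. These works do not give lower bounds that apply to every predictor of $z(x)$, and we know of no published bound of that kind for this problem.

The closest lower bounds come from nonparametric estimation at a point, where Lepskii (1990) found that unknown smoothness costs a logarithm. We use his selection rule and the constrained risk reasoning of Brown and Low (1996). Their bounds concern least favorable functions. Here the risk is averaged over a stationary field, so the difficulty has to be produced by the sites. Our configurations owe something to Stein (2011), who showed how a poorly predicted derivative can dominate a kriging error.

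Section 2 contains the theorems and their proofs. Section 3 discusses their scope.

## 2. Main results

Let $x=0$ be an interior point of the bounded set $R$, and let $z(\cdot)$ be a mean zero Gaussian field with spectral density (1). We observe $z(x_i)+\tau\varepsilon_i$, where $\tau\ge0$ is known and the $\varepsilon_i$ are independent standard normal variables, independent of $z(\cdot)$. A *design* is a sequence $\{x_i\}$ in $R\setminus\{0\}$ with $0$ as a limit point. Its points are distinct if $\tau=0$ and may be repeated if $\tau>0$.

A *predictor* is any sequence $T=\{T_N\}$ in which $T_N$ is a Borel function of the first $N$ observations. Write $P_\theta$, $E_\theta$ and $V_\theta$ for probability, expectation and variance. Let $\hat z_\theta(N)$ be the kriging predictor of $z(0)$ and $v_\theta(N)$ its error variance. The mean squared error of $T_N$ is
$$
M_\theta(T_N)=v_\theta(N)+E_\theta\{T_N-\hat z_\theta(N)\}^2. \tag{2}
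$$
We call $T$ *asymptotically efficient* at $\theta$ if $M_\theta(T_N)/v_\theta(N)\to1$. We abbreviate the subscript $\theta_i$ to $i$ and often omit $N$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

For $u(y)=\int e^{i\omega\cdot y}\hat u(\omega)\,d\omega$, define
$$
\|u\|_\theta^2=\int|\hat u|^2S_\theta^{-1}\,d\omega,\qquad |u|_a^2=\int|\hat u|^2(1+|\omega|)^{2a+d}\,d\omega .
$$
The norms $\|\cdot\|_\theta$ and $|\cdot|_\nu$ are equivalent. We identify $e=\sum\lambda_iz(y_i)$ with the functional $e(u)=\sum\lambda_iu(y_i)$, whose norm relative to $\|\cdot\|_\theta$ is $V_\theta(e)^{1/2}$. For $g$ in a bounded subset of $C_c^\infty$, a change of variables gives
$$
|g(\cdot/r)|_a\le Cr^{-a},\qquad 0<r\le1. \tag{3}
$$
Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. Put $\chi_r=\chi(\cdot/r)$.

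Let $n(r)$ be the number of observations with $|x_i|<r$. For $r\le1$, locally uniformly in $\theta$,
$$
\frac{c}{r^{-2\nu}+n(r)/\tau^2}\le v_\theta\le Cr^{\min(\nu,1)}+\frac{\tau^2}{n(r)}. \tag{4}
$$
On the left we take $0/0=0$, and on the right we assume $n(r)\ge1$. The upper bound comes from averaging these $n(r)$ observations. For the lower bound, let $\lambda_i$ be the kriging weights and $u=\chi_{r/2}$, and apply (3) and the Cauchy–Schwarz inequality to
$$
1=\Big\{u(0)-\sum\lambda_iu(x_i)\Big\}+\sum\lambda_iu(x_i).
$$

**THEOREM 1.** *Let $h$ be a positive function with $h(v)=o(\log(1/v))$ as $v\downarrow0$, and consider the requirement*
$$
M_\theta(T_N)=O\big(v_\theta(N)\,h(v_\theta(N))\big)\quad\text{as }N\to\infty. \tag{5}
$$

*(a) If $\tau>0$, there is a design, dense in $R$, on which no predictor satisfies (5) at two parameter values with different $\nu$.*

*(b) If $\tau=0$ and $d\ge2$, then for each pair $\theta_0,\theta_1$ with $1<\nu_0<\nu_1$ there is a design, dense in $R$, on which no predictor satisfies (5) at both $\theta_0$ and $\theta_1$.*

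The choice $h\equiv1$ excludes even a bounded loss of efficiency. In (a), a single design serves for all pairs.

**PROOF OF THEOREM 1.** We build the design from blocks. Fix finitely many earlier sites, an integer $m\ge1$ and a compact interval $I\subset[m-1,m)$, possibly a single point. We require $\min I>0$, and $\min I>1$ if $\tau=0$. Let $\delta\downarrow0$ and $L=\log(1/\delta)$, and let $\eta\to0$ with $\eta\ge\delta^{m+1/2}$. Write $\mathbf e_1,\mathbf e_2$ for coordinate vectors.

- If $\tau=0$, the block consists of the sites $\delta\mathbf e_1,\ldots,m\delta\mathbf e_1$ and $\eta\mathbf e_2$.
- If $\tau>0$, it consists of $\lceil\delta^{-4m}\rceil$ observations at each of $\delta\mathbf e_1,\ldots,m\delta\mathbf e_1$, followed by $\lceil\eta^{-2}\rceil$ observations at $\delta^p\mathbf e_1$, where $p=(2m+2)/\min(1,\min I)$.

Let $\bar z_j$ be the mean of the observations at $j\delta\mathbf e_1$, and let $B$ be the mean at the last site. Define
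$$
A=\sum_{j=1}^m(-1)^{j-1}\binom mj\bar z_j,\qquad U=\frac{B-z(0)}\eta,\qquad F=\frac{z(0)-A}\eta,\qquad G=U+F.
$$
For $0\le j<m$, let $D_j$ be the $j$th difference of $\bar z_1,\ldots,\bar z_{j+1}$, divided by $\delta^j$. Let $W$ consist of the earlier observations and $D_0,\ldots,D_{m-1}$.

The vector $Y=(W,G)$ is an invertible linear function of the earlier observations and the $m+1$ site means. The deviations from these means are independent of $(Y,z(0))$ and have a law free of $\theta$. They act only as an auxiliary randomization, which affects none of the inequalities below, so we write $T$ as a function of $Y$.

We need two facts, both locally uniform in $\theta$. First, apart from noise of variance $O(\delta^{4m})$, the variable $z(0)-A$ has transfer function $(1-e^{i\delta\omega_1})^m$. Hence, for $\nu<m$,
$$
V_\theta(z(0)-A)\sim c_\theta\delta^{2\nu},\qquad c_\theta=\phi\int|1-e^{i\xi_1}|^{2m}|\xi|^{-2\nu-d}\,d\xi. \tag{6}
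$$

Second, for $\nu>m-1$ and $\nu\ge\min I$,
$$
\operatorname{Cov}_\theta(W,U)\ \text{converges to a nonsingular matrix}. \tag{7}
$$
Here $\operatorname{Cov}_\theta(W,U)$ is the covariance matrix of the whole vector. To see (7), note that $D_j\to\partial_1^jz(0)$ in mean square, by dominated convergence. If $\tau=0$, then also $U\to\partial_2z(0)$, and the functions $e^{i\omega\cdot x_i}$, $(i\omega_1)^j$ and $i\omega_2$ are linearly independent. If $\tau>0$, the field contributes $O(\delta^{2m+2}/\eta^2)=o(1)$ to the variance of $U$. Thus $U$ is asymptotically $N(0,\tau^2)$ and independent of $W$, and each earlier observation has its own independent noise.

**LEMMA 1.** *Let $\mathcal C$ be a compact set of pairs $(\theta_0,\theta_1)$ with $\nu_0\in I$ and $\nu_0<\nu_1$. There are $c,\kappa>0$, with $c$ depending on the earlier sites, such that the following holds for all sufficiently small $\delta$ and all pairs in $\mathcal C$. After the block with $\eta=\delta^{\nu_0}L^{-1/2}$, every $T$ satisfies*
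$$
M_1(T)\ge\delta^{-\kappa}v_1\qquad\text{or}\qquad M_0(T)\ge cLv_0 .
$$

**PROOF.** Choose $\kappa$ so that $\nu_0+\kappa<\min(\nu_1,m)$ throughout $\mathcal C$. Comparing $S_1$ with a density of smoothness $\nu_0+\kappa$ and using (6), we obtain
$$
v_1\le V_1(z(0)-A)\le C\delta^{2\nu_0+2\kappa}. \tag{8}
$$
In particular $V_1(F)\to0$. By (7), the eigenvalues of $\operatorname{Cov}_1(Y)$ stay away from $0$ and $\infty$. Since $S_0\ge cS_1$, those of $\operatorname{Cov}_0(Y)$ stay away from $0$. The two densities of $Y$ therefore satisfy
$$
p_0(y)\le Ce^{C|y|^2}p_1(y). \tag{9}
$$

Under $P_0$, the variance of $U$ is bounded, so $v_0\le C\eta^2$. By (6), $V_0(G)$ lies between $cL$ and $CL$. Since $j\le m-1\le\nu_0$, we also have
$$
V_0(D_j)\le\int\min(|\omega|,2/\delta)^{2j}S_0(\omega)\,d\omega+o(1)\le CL .
$$
Thus $Y/L^{1/2}$ is a centered Gaussian vector of fixed dimension with bounded covariance, and its last coordinate has variance bounded below.

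Consider the event
$$
H=\{|Y|^2\le aL,\ G^2\ge a'L\}.
$$
Choose $a>0$ so small that (9) gives $p_0\le C\delta^{-\kappa/2}p_1$ on $H$. The probability $P_0(|Y|^2\le aL)$ is bounded below, while $P_0(G^2<a'L)\le C\sqrt{a'}$. We can therefore choose $a'>0$ so that $P_0(H)\ge c$.

Suppose that $M_1(T)<\delta^{-\kappa}v_1$, and put $g=(T-A)/\eta$. By (8), $E_1g^2\le CL\delta^\kappa$. Consequently
$$
E_0(g^21_H)\le CL\delta^{\kappa/2}\to0 .
$$
Since $(T-z(0))/\eta=g-G+U$, the triangle inequality on $H$ gives
$$
M_0(T)^{1/2}/\eta\ge(ca'L)^{1/2}-C .
$$
As $v_0\le C\eta^2$, the lemma follows. □

After this block the nearest site is at distance at least $\delta^C$ from $0$, so (4) gives $\log(1/v_i)\le CL$. Also $v_i\le C\eta^2\to0$. Hence $h(v_i)=o(L)$ uniformly on $\mathcal C$. For any $k$, Lemma 1 now allows us to choose $\delta<1/k$ so that, for every pair in $\mathcal C$ and every $T$,
$$
\max_{i=0,1}\frac{M_i(T)}{v_ih(v_i)}\ge k. \tag{10}
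$$

For (b), let $\mathcal C$ consist of the given pair, with $I=\{\nu_0\}$ and $m=\lfloor\nu_0\rfloor+1$. At stage $k$, append the first unused point of a fixed countable dense subset of $R\setminus\{0\}$, and then a block satisfying (10).

For (a), choose compact sets $\mathcal C_k$, each of the form in Lemma 1, so that every pair with $\nu_0<\nu_1$ belongs to infinitely many of them. Proceed in the same way, using $\mathcal C_k$ at stage $k$, but take $\lceil\delta^{-4m}\rceil$ observations at the last site. The location of that site does not depend on the pair, and $\eta^{-2}\le\delta^{-4m}$. Hence, for every pair in $\mathcal C_k$, the required block is an initial segment of the one used, and (10) holds at some sample size within stage $k$. □

Mean squared error is sensitive to rare events. When $\nu$ ranges over an interval, there is also an obstruction that does not involve them. By (2), asymptotic efficiency at $\theta$ implies
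$$
\{T_N-\hat z_\theta(N)\}/v_\theta(N)^{1/2}\to0\quad\text{in probability under }P_\theta. \tag{11}
$$

**THEOREM 2.** *Fix $\phi$ and $\alpha$.*

*(a) If $\tau>0$, there is a design, dense in $R$, on which every predictor fails to satisfy (11) for Lebesgue almost every $\nu>0$.*

*(b) If $\tau=0$ and $d\ge2$, there is a design, dense in $R$, on which, for every predictor, the set of $\nu>1$ satisfying (11) is of the first category.*

**PROOF OF THEOREM 2.** We use the same blocks, now with $I\subset(m-1,m)$. Put
$$
\ell(\nu)=E_\nu\min\{1,(T-\hat z_\nu)^2/v_\nu\}.
$$

**LEMMA 2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Given $I$ and the earlier sites, there is a positive continuous function $t$ on $I$ such that, for all sufficiently small $\delta$ and all $\nu\in I$, after the block with $\eta=t(\nu)\delta^\nu$ every $T$ satisfies*
$$
\ell(\nu)+\ell(\nu+1/L)\ge3\epsilon_0 .
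$$

**PROOF.** Let $\sigma^2>0$ be the conditional variance of $U$ given $W$ in the limit (7), and take $t(\nu)=c_\theta^{1/2}/\sigma$. Consider the smoothness values $\nu+s/L$ for $s=0,1$. The limit in (7) is the same for both, whereas (6) gives $V(F)\to\sigma^2e^{-2s}$.

The transfer function of $F$ is bounded in $L^2(S)$ and tends to zero uniformly on bounded sets. Those of $W$, and of $U$ when $\tau=0$, are bounded by $C(1+|\omega|)^{m-1}$, which has uniformly small tails in $L^2(S)$. When $\tau>0$, the noise in $F$ and the field part of $U$ are negligible. Thus $F$ is asymptotically uncorrelated with $(W,U)$. Uniformly in $\nu\in I$, the joint covariance converges to that of
$$
U=\lambda'W+\sigma\xi,\qquad F=\sigma e^{-s}\zeta,
$$
where $W,\xi,\zeta$ are independent and $\xi,\zeta$ are standard normal. Neither $\lambda$ nor the law of $W$ depends on $s$.

Since $z(0)=B-\eta U$, predicting $z(0)$ is equivalent to predicting $U$, with the same value of $\ell$. In the limit, this amounts to predicting $\xi$ from $W$ and $y=\xi+e^{-s}\zeta$. The conditional mean is $y/(1+e^{-2s})$ and the conditional variance is less than $1$.

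For $1\le y\le2$, the two conditional means differ by more than $1/3$. Whatever value is predicted, the two losses then sum to at least $1/36$. Both densities of $y$ exceed an absolute constant on $[1,2]$. So the sum of the limiting risks is at least an absolute constant, which we call $4\epsilon_0$.

The limiting covariance of $(W,G,U)$ is nonsingular. Hence the densities converge in $L^1$, and the regression coefficients and residual variances converge. The function $\min(1,y^2)$ is bounded and Lipschitz, so the risks converge uniformly over $T$. □

For a given design and predictor, $\ell_N(\nu)$ is continuous in $\nu$ by Scheffé's lemma. The sets
$$
\mathcal F_n=\{\nu:\ \ell_N(\nu)\le\epsilon_0\text{ for all }N\ge n\}
$$
are therefore closed, and their union contains every $\nu$ satisfying (11).

For (a), construct the design as in Theorem 1(a), using Lemma 2 with an interval $I_k$ and $\delta_k<1/k$ at stage $k$. Let every compact interval in $(0,\infty)$ that has rational endpoints and contains no integer occur infinitely often. For each such $I$, the set $\mathcal F_n\cap I$ is disjoint from its translates by a sequence of positive numbers tending to zero. By continuity of translation in $L^1$, it has measure zero.

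For (b), take $I_k$ to be a single point, and let every noninteger rational greater than $1$ occur infinitely often. Then $\mathcal F_n$ contains no neighborhood of any such rational, so it is nowhere dense in $(1,\infty)$. □

The logarithm in Theorem 1 cannot be increased.

**THEOREM 3.** *Let $\tau\ge0$ and let $\Theta\subset(0,\infty)^3$ be compact. There is a constant $C$ such that, for every finite collection of sites in $R\setminus\{0\}$, some $T$ satisfies*
$$
M_\theta(T)\le Cv_\theta\log(2+1/v_\theta)\qquad\text{for all }\theta\in\Theta .
$$

**PROOF OF THEOREM 3.** We apply the rule of Lepskii (1990). Let $[a,b]\subset(0,\infty)$ contain the smoothness values in $\Theta$. Let $w(\nu)$ be the kriging variance at the parameter $(1,1,\nu)$. It is continuous and nonincreasing in $\nu$, and it is comparable to $v_\theta$ uniformly over $\Theta$ and the sites. Put $\Lambda=\log(2+1/w(b))$.

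We first check that
$$
\Lambda\le C\log(2+1/v_\theta). \tag{12}
$$
Enlarging the constant on the right of (4) if necessary, choose $r\le1$ with $Cr^{\min(\nu,1)}=v_\theta/2$. That inequality then forces $n(r)/\tau^2\le2/v_\theta$. The left side of (4), at $(1,1,b)$, gives (12).

Starting from $\mu_0=a$, choose $\mu_0<\cdots<\mu_J\le b$ with $w_i=w(\mu_i)=2^{-i}w(a)$, continuing as long as possible. Then $J\le C\Lambda$. Let $Z_i$ be the kriging predictor at $(1,1,\mu_i)$. For a constant $\lambda$ to be chosen, set $T=Z_{\hat\jmath}$, where $\hat\jmath$ is the largest $l$ such that
$$
(Z_l-Z_i)^2\le\lambda\Lambda w_i\qquad\text{for all }i\le l .
$$

Fix $\theta\in\Theta$ and let $j$ be the largest index with $\mu_j\le\nu$. Then $w_j\le2w(\nu)\le Cv_\theta$. Comparison of spectral densities gives $V_\theta(Z_i-z(0))\le Cw_i$ for $i\le j$.

On $\{\hat\jmath\ge j\}$ we have $(T-Z_j)^2\le\lambda\Lambda w_j$, so this event contributes at most $C(1+\lambda\Lambda)v_\theta$ to the risk. The event $\{\hat\jmath<j\}$ requires $(Z_j-Z_i)^2>\lambda\Lambda w_i$ for some $i<j$, and so has probability at most $2Je^{-c\lambda\Lambda}$. By the Cauchy–Schwarz inequality, it contributes at most
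$$
C\sum_{i<j}w_i\,(2Je^{-c\lambda\Lambda})^{1/2}.
$$
For large $\lambda$ this is at most $Ce^{-\Lambda}\le Cw(b)\le Cv_\theta$. The result now follows from (12). □

Finally, the restrictions in Theorem 1(b) are necessary.

**THEOREM 4.** *Let $\theta_0,\theta_1$ be given, with $\nu_0<\nu_1$. Every design admits a predictor that is asymptotically efficient at both $\theta_0$ and $\theta_1$ if and only if $\tau=0$ and either $d=1$ or $\nu_0\le1$.*

**PROOF OF THEOREM 4.** Necessity is Theorem 1 with $h\equiv1$.

For sufficiency, let $\tau=0$ and write $\nu=\nu_0$, $k=\lfloor\nu\rfloor$ and, from now on, $m=\lceil\nu\rceil$. By assumption, $d=1$ or $m=1$. Let $y_1,\ldots,y_m$ be the $m$ sites nearest to $0$ among $x_1,\ldots,x_N$, in order of distance. Put $\rho=|y_m|$, which tends to $0$, and redefine $L=\log_2(1/\rho)$. Let $\Pi u$ be the polynomial of degree less than $m$ that interpolates $u$ at $y_1,\ldots,y_m$.

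The main step is to find an efficient predictor for the rough model that is much more accurate under the smooth one.

**LEMMA 3.** *There are linear predictors $\tilde z(N)$ whose errors $\tilde e=z(0)-\tilde z$ satisfy*
$$
V_0(\tilde e)/v_0\to1\qquad\text{and}\qquad V_1(\tilde e)=o(v_0/L).
$$

**PROOF.** Write $\|\cdot\|$ for $\|\cdot\|_{\theta_0}$ and for its dual norm. Let $e=z(0)-\hat z_0$ and $\sigma=\|e\|=v_0^{1/2}$. Fix
$$
0<\kappa<\min(\nu_1-\nu,\ k+1-\nu,\ \nu-m+1).
$$
We will cut $e$ off at several widely separated radii and average the results.

*Estimates at one radius.* Let $u^r$ have transform $\chi(r\omega)\hat u(\omega)$. Let $Q_ru$ be the Taylor polynomial of $u^r$ of degree $k$ at $0$, and put $B_ru=\chi_r(u-Q_ru)$. For $r\le1$,
$$
\|B_ru\|\le Cr^t|u|_{\nu+t},\qquad t\in\{0,\kappa\}. \tag{13}
$$
Indeed, $u-u^r$ has spectrum in $|\omega|\ge1/r$, where $1+|\omega+\xi|\le(1+|\omega|)(1+r|\xi|)$. Minkowski's inequality for convolution with $\hat\chi_r$ then gives
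$$
|\chi_r(u-u^r)|_\nu\le C|u-u^r|_\nu\le Cr^t|u|_{\nu+t}.
$$
For $|\beta|\ge k+1$, the Cauchy–Schwarz inequality gives $|\partial^\beta u^r|\le C_\beta r^{\nu+t-|\beta|}|u|_{\nu+t}$. By Taylor's theorem, all derivatives of $u^r-Q_ru$ satisfy the corresponding bound on $|y|\le2r$. Applying (3) to $\chi_r(u^r-Q_ru)$ proves (13).

For $\rho^{1/2}\le r\le1/2$, write
$$
Q_ru-\Pi u=\sum_{|\beta|\le k}a_\beta(u)\,r^{\nu-|\beta|}y^\beta .
$$
We claim that
$$
|a_\beta(u)|\le C\{\log(1/r)\}^{1/2}\|u\|,\qquad
\Big|a_\beta(u)-1_{\{|\beta|=\nu\}}\frac{\partial^\beta u(0)}{\beta!}\Big|\le Cr^\kappa|u|_{\nu+\kappa}. \tag{14}
$$
Whenever $|\beta|<\nu+t$, the Cauchy–Schwarz inequality gives
$$
|\partial^\beta(u-u^r)(0)|\le Cr^{\nu+t-|\beta|}|u|_{\nu+t}.
$$
Choose $\mu\in(m-1,\nu)$ with $2\mu-\nu-m+1\ge\kappa$. By Sobolev embedding, the Hölder norm of $u$ of order $\mu$ is at most $C\|u\|$. Each derivative of $u-\Pi u$ of order less than $m$ vanishes somewhere in $|y|\le\rho$. This is immediate if $m=1$ and follows from Rolle's theorem if $d=1$. Starting at order $m-1$ and integrating, we obtain
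$$
|\partial^\beta(u-\Pi u)(0)|\le C\rho^{\mu-|\beta|}\|u\|\le Cr^{\nu+\kappa-|\beta|}\|u\|,\qquad|\beta|<\nu .
$$
These bounds prove (14) for $|\beta|<\nu$. If $|\beta|=\nu$, then $a_\beta(u)=\partial^\beta u^r(0)/\beta!$. The second part of (14) follows from the bound for $u-u^r$, and the first from $\int_{|\omega|\le2/r}(1+|\omega|)^{-d}d\omega\le C\log(1/r)$.

For $r=2^{-n}$, put $b_\beta(n)=e(r^{\nu-|\beta|}y^\beta\chi_r)$. The argument of $e$ has the form $g_n=2^{-n\nu}g(2^n\cdot)$ for a fixed $g\in C_c^\infty$. For $0\le n\le n'$,
$$
|\langle g_n,g_{n'}\rangle|\le C2^{-(n+n')(\nu+d)}\int(1+|\omega|)^{2\nu+d}|\hat g(2^{-n}\omega)|\,d\omega\le C2^{-(n'-n)(\nu+d)} .
$$
The Gram matrix is thus bounded on $\ell^2$, so the vectors $b(n)=(b_\beta(n))_{|\beta|\le k}$ satisfy
$$
\sum_{n\ge0}|b(n)|^2\le Cv_0. \tag{15}
$$

For $r=2^{-n}\in[\rho^{1/2},1/2]$, define
$$
e_n(u)=e\{\chi_r(u-\Pi u)\}=e(B_ru)+\sum_{|\beta|\le k}b_\beta(n)a_\beta(u). \tag{16}
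$$
This is the error of a linear predictor of $z(0)$ that uses only sites in $|y|\le2r$.

*Choice of radii.* Fix $\gamma\in(0,1/2)$ and an integer $J$, and put $\epsilon=\{\log(1/\gamma)\}^{-1/2}$. The sum of $1/n$ over $\gamma^{2j}L\le n\le\gamma^{2j-1}L$ tends to $\epsilon^{-2}$. By (15), for large $N$ and each $j=1,\ldots,J$, this range contains an integer $n_j$ with
$$
n_j|b(n_j)|^2\le C\epsilon^2v_0. \tag{17}
$$
Put $r_j=2^{-n_j}$. Then $\rho^{1/2}\le r_j\le\rho^{\gamma^{2J}}$, and $r_i\le r_j^2$ for $i<j$. From (13), (14), (16) and (17),
$$
\|e_{n_j}-e\circ B_{r_j}\|\le C\epsilon\sigma,\qquad\|e_{n_j}\|\le C\sigma, \tag{18}
$$
where $C$ does not depend on $\gamma$ or $J$. Let $\bar e=J^{-1}\sum_je_{n_j}$.

*The variance under $P_0$.* Each $w_j=e_{n_j}-e$ is a linear combination of observations, and hence is orthogonal to $e$. We show that the $w_j$ are nearly orthogonal to one another.

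Let $i<j$ and $u(y)=\operatorname{Cov}_0(e_{n_i},z(y))$, so that $\|u\|\le C\sigma$. By (18),
$$
\langle w_i,w_j\rangle=\langle e_{n_i},w_j\rangle=w_j(u)=e(B_{r_j}u-u)+O(\epsilon v_0). \tag{19}
$$
Put $s=r_j^{3/2}$ and split $u=u^s+u^\sharp$. The function $u^s$ represents the functional $g\mapsto e_{n_i}(g^s)$. Since $|g^s|_{\nu+\kappa}\le Cs^{-\kappa}\|g\|$, (13) and (18) give
$$
\|u^s\|\le C\sigma\{(r_i/s)^\kappa+\epsilon\}=C\sigma\{\epsilon+o(1)\}.
$$
Its contribution to (19) is therefore at most $C\{\epsilon+o(1)\}v_0$ in absolute value.

The spectrum of $u^\sharp$ lies in $|\omega|\ge1/s$. For large $N$ we thus have $Q_{r_j}u^\sharp=0$, and
$$
B_{r_j}u^\sharp-u^\sharp=-(1-\chi_{r_j})u^\sharp .
$$
Let $K^\sharp$ have transform $\{1-\chi(s\omega)\}S_0(\omega)$. Integration by parts gives
$$
|\partial^\beta K^\sharp(y)|\le C_{\beta,l}\,s^{-|\beta|}(s/|y|)^l,\qquad y\ne0,\quad l\ge|\beta| .
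$$
By the support property of $e_{n_i}$, we have $u^\sharp(y)=e_{n_i}\{\chi_{2r_i}K^\sharp(y-\cdot)\}$. For large $N$, $4r_i\le r_j/2$ and $r_i,s\ge\rho$. Bounding $\|\cdot\|$ by a Sobolev norm of integer order, we get, for $|y|\ge r_j$ and all large $l$,
$$
|\partial^\beta u^\sharp(y)|\le C_{\beta,l}\,\sigma\rho^{-C_\beta}(s/|y|)^l,
$$
where the exponent $C_\beta$ does not depend on $l$. Hence
$$
\|(1-\chi_{r_j})u^\sharp\|\le C_l\,\sigma\rho^{-C}r_j^{l/2},
$$
which is $o(\sigma)$ when $l$ is large enough.

It follows that $|\langle w_i,w_j\rangle|\le C\{\epsilon+o(1)\}v_0$ for $i\ne j$. Therefore
$$
\limsup_{N\to\infty}V_0(\bar e)/v_0\le1+C/J+C\epsilon, \tag{20}
$$
with $C$ independent of $\gamma$ and $J$.

*The variance under $P_1$.* Constants may now depend on $\gamma$ and $J$. For a vector $f=(f_\beta)_{|\beta|=\nu}$, put $D(f)=\sum f_\beta\partial^\beta z(0)$, which exists in mean square under $P_1$. If $\nu$ is not an integer, this sum is empty. Take $f_\beta=J^{-1}\sum_jb_\beta(n_j)/\beta!$. Since $\nu+\kappa<\nu_1$, (13)–(17) give
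$$
V_1(\bar e-D(f))\le C\rho^cv_0,\qquad|f|^2\le Cv_0/L. \tag{21}
$$

It remains to remove $D(f)$ when $\nu$ is an integer. Let $\mathcal H$ be the closed span under $P_1$ of the whole sequence of observations. It contains $z(0)$, and hence $\bar e$. Let $\mathcal W=\{g:D(g)\in\mathcal H\}$, and let $f^*$ be the orthogonal projection of $f$ onto $\mathcal W$. The distance from $D(g)$ to $\mathcal H$ is a norm on the finite-dimensional space $\mathcal W^\perp$. So (21) gives $|f-f^*|^2\le C\rho^cv_0$.

Given $\epsilon'>0$, approximate $D$ on a basis of $\mathcal W$. This yields a linear map $\hat D$ from $\mathcal W$ into the span of a fixed finite set of observations, with $V_1(D(g)-\hat D(g))\le\epsilon'|g|^2$. Put $\tilde e=\bar e-\hat D(f^*)$, or $\tilde e=\bar e$ if $\nu$ is not an integer. Since $V_0(\hat D(f^*))=O(|f|^2)=o(v_0)$, (20) holds for $\tilde e$. By (21),
$$
\limsup_{N\to\infty}L\,V_1(\tilde e)/v_0\le C\epsilon' .
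$$
Taking $J$ large and $\gamma$ small, then $\epsilon'$ small, and passing to a diagonal sequence proves the lemma. □

We also need the rough bound
$$
v_0\le C\rho^{-C}v_1. \tag{22}
$$
For $m=1$ it follows from (4) with $r=\rho$. For $d=1$, put $\pi(y)=\prod_{i\le m}(y-y_i)$. The function $\pi\chi_{\rho/2}$ vanishes at every site and has $\|\cdot\|_{\theta_1}$ norm at most $C\rho^{-C}$. Hence $v_1\ge c\,\pi(0)^2\rho^C$. On the other hand, in terms of divided differences,
$$
z(0)-(\Pi z)(0)=\pi(0)\,\frac{z[y_1,\ldots,y_m]-z[0,y_1,\ldots,y_{m-1}]}{y_m}.
$$
Divided differences of order $m-1<\nu$ are averages of $z^{(m-1)}/(m-1)!$, so they have bounded variance under $P_0$. Thus $v_0\le C\pi(0)^2\rho^{-2}$, which proves (22).

Let $q=V_1(\tilde e)$ and $\Delta=\hat z_1-\tilde z$. By orthogonality, $V_1(\Delta)\le q$. For a constant $\lambda$, define
$$
T=\begin{cases}\hat z_1,&\Delta^2\le\lambda Lq,\\ \tilde z,&\text{otherwise.}\end{cases}
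$$
We always have $(T-\tilde z)^2\le\lambda Lq=o(v_0)$. By Lemma 3, $T$ is therefore asymptotically efficient at $\theta_0$. Under $P_1$, (2) and a Gaussian tail bound give
$$
M_1(T)-v_1=E_1\big(\Delta^21_{\{\Delta^2>\lambda Lq\}}\big)\le3qe^{-\lambda L/4}.
$$
Since $q\le v_0$ for large $N$, (22) shows that this is $o(v_1)$ when $\lambda$ is large enough. □

## 3. Discussion

The designs in Theorem 1 are dense, and Matérn measures with different smoothness are orthogonal [Stein (1999a), Section 6.2]. The data therefore do identify the correct candidate in the limit. The trouble is that the errors of a test cannot be made small enough, soon enough, relative to the ratio of the two kriging variances.

Selecting between two candidates by a consistent test does achieve the weaker property (11). Theorem 2 shows that this too can fail over an interval of candidates. Some exceptional set is unavoidable there, because kriging with a fixed $\nu$ is optimal at that $\nu$. Its role resembles that of the null set of superefficiency in Le Cam (1953).

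The lower bounds apply to plug-in, Bayesian and cross-validated predictors alike. Theorem 1 also holds with an unknown constant mean, when $v_\theta$ is the variance of the best linear unbiased predictor. Its proof bounds $v_\theta$ from above only through $A$ and $B$, which are unbiased, and the lower bound in (4) remains valid.

Lemma 3 is related to the screening effect studied in Stein (2011) and to the bounds on the low-frequency part of kriging errors in Stein (1999b). The device of averaging nearly uncorrelated variables from separated scales comes from the lemma in Stein (1988). Unlike the theorems of that paper, our Theorems 3 and 4 use Gaussian tails.

Our designs are extremely uneven, since each block is placed at a scale far smaller than any before it. The results show that a theory of efficient prediction with estimated smoothness needs, in general, conditions on the sites. They say nothing against plug-in kriging on grids or at uniformly scattered sites. For exact observations, we have not determined whether the exceptional set in Theorem 2(b) can be made null, or whether the positive part of Theorem 4 extends from two candidates to an interval.

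## 4. Conclusions

A fixed compatible covariance function gives efficient prediction for arbitrary sites that allow consistent prediction. Once two Matérn smoothness values are possible, a guarantee for all designs survives exactly when the observations are free of error and either the dimension is one or the rougher field is not mean square differentiable. In every other case, some dense design defeats all predictors. Over compact parameter sets the loss can always be held to a logarithm of the reciprocal kriging variance, and in those other cases no factor of smaller order suffices for all designs.

## References

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

CASTRUCCIO, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

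IBRAGIMOV, I. A. and ROZANOV, Y. A. (1978). *Gaussian Random Processes*. Springer, New York.

KAUFMAN, C. G. and SHABY, B. A. (2013). The role of the range parameter for estimation and prediction in geostatistics. *Biometrika* **100** 473–484.

KIRCHNER, K. and BOLIN, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *Ann. Statist.* **50** 1038–1065.

LE CAM, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1** 277–330.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LOH, W.-L. (2015). Estimating the smoothness of a Gaussian random field from irregularly spaced data via higher-order quadratic variations. *Ann. Statist.* **43** 2766–2794.

PUTTER, H. and YOUNG, G. A. (2001). On the effect of covariance function estimation on the accuracy of kriging predictors. *Bernoulli* **7** 421–438.

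STEIN, M. L. (1988). Asymptotically efficient prediction of a random field with a misspecified covariance function. *Ann. Statist.* **16** 55–63.

STEIN, M. L. (1990). Uniform asymptotic optimality of linear predictions of a random field using an incorrect second-order structure. *Ann. Statist.* **18** 850–872.

STEIN, M. L. (1993). A simple condition for asymptotic optimality of linear predictions of random fields. *Statist. Probab. Lett.* **17** 399–404.

STEIN, M. L. (1999a). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, New York.

STEIN, M. L. (1999b). Predicting random fields with increasing dense observations. *Ann. Appl. Probab.* **9** 242–273.

STEIN, M. L. (2011). When does the screening effect hold? *Ann. Statist.* **39** 2795–2819.
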